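# The Limits of Luckiness near a Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shawe-Taylor, Bartlett, Williamson and Anthony conjectured that their generalization bound for samples lying in a $k$-dimensional subspace extends to data lying near one, provided the labels respect the projection. We determine how far this is so when the subspace is the one found by uncentred principal component analysis. Without a margin it is false: on data arbitrarily close to a line, a threshold on the first principal component can have no training errors and true error almost $1/2$. Suppose then that the data lie within distance $r$ of the subspace, have second moment at least $\sigma^2$ in each of its directions, and are separated inside it with margin $\gamma$. For $r\le\sigma/2$, bounded leverage, constant confidence and small $\epsilon$, we show that the sample complexity has order $k/\epsilon+r^2/(\sigma\gamma\sqrt\epsilon)$, up to an additive $k\ln k$. For arbitrary distributions we prove an error bound in terms of the values of $r,\sigma,\gamma$ measured on $m$ examples. The margin enters it only through the term $r^4/(m\sigma\gamma)^2$, which is optimal up to a constant factor. Finally, one classifier needs no margin: the sign of a unique first principal component generalizes whenever it fits the sample.

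**Keywords:** Luckiness, Data-Dependent Bounds, Principal Component Analysis, Margin, Sample Complexity, Lower Bounds.

## 1 Introduction

The number of examples needed to learn a linear threshold function grows with the dimension of the input space. Shawe-Taylor, Bartlett, Williamson and Anthony [15] showed that a learner may substitute the dimension $k$ of the span of its sample. Their Proposition 6.2 and Theorem 5.5 bound the error of a consistent hyperplane by $O(k\ln^2m/m)$, where $m$ is the sample size. The slightest noise destroys this kind of luck. They therefore conjectured, directly after that proposition, that an advantage remains when the data are only close to a subspace and the labels are compatible with orthogonal projection onto it.

The conjecture is informal, and we must say which subspace is meant. If it is fixed in advance, the usual VC bound applies. If it may be any subspace near the data, compatibility means almost nothing, since the weight vector can be adjoined at the price of one dimension. We take the subspace that fits the data best in least squares, which is the span when the fit is exact. The conjecture then concerns a common procedure: project onto the leading principal components and find a separating hyperplane there.

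Write $r$ for the largest distance from the data to the subspace, $\sigma^2$ for the smallest second moment along it, and $\gamma$ for the margin. The closest earlier result is that of Gottlieb, Kontorovich and Krauthgamer [6]. For data and weights in the unit ball, they bound the hinge loss with terms of order $\sqrt{k/m}$ and $r/\sqrt m$, the subspace being chosen after the sample is seen. Sabato, Srebro and Tishby [13] introduced a margin-adapted dimension, which here is at most of order $k+r^2/\gamma^2$. Related bounds use the spectrum of the Gram matrix [14] or random projections [9]. The results of [6, 13] need only a mean squared distance, and they hold for weight vectors in any direction. For that reason they make no use of compatibility, and in terms of $k$ and $r$ they require a margin of at least $r/\sqrt m$. We show that with compatibility the critical margin is $r^2/(m\sigma)$.

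Section 2 constructs a sample on which principal component analysis overfits completely at this margin. It is known that the principal component scores of training points are inflated relative to those of new points [1, 11], and that unsupervised preprocessing can bias error estimates [12]. The construction is an extreme instance of these effects.

Section 3 shows that no other learner escapes the difficulty. For $r\le\sigma/2$ and distributions of bounded leverage, the number of examples needed for small error $\epsilon$ at constant confidence is

$$\Theta\left(\frac k\epsilon+\frac{r^2}{\sigma\gamma\sqrt\epsilon}\right),$$

apart from an additive $k\ln k$ in the upper bound. A dimension of $k+r^2/\gamma^2$ would give $r^2/(\gamma^2\epsilon)$ for the second term.

Section 4 proves the corresponding bound in the spirit of [15]. It is computed from the sample and assumes nothing about the distribution, the ambient dimension or gaps between eigenvalues. Its dependence on the margin matches Section 2 with no logarithmic loss. Section 5 treats hyperplanes through the origin, where a margin is unnecessary for $k=1$ and necessary again for $k=2$.

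Examples $(x,y)\in\mathbb R^n\times\{-1,1\}$ are drawn independently from a distribution $P$. The error of a real function $f$ is $\mathrm{er}(f)=P\{yf(x)\le0\}$. Unmarked norms are Euclidean or operator norms. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line. As in [15], measurability is assumed throughout.

## 2 Overfitting on the Principal Axis

We begin with the quantities that a learner can measure.

**Definition 2.1** *Given $m$ examples, let $A=\sum_ix_ix_i^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Suppose $\lambda_k>0$, and let $V$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. A* principal hyperplane *of dimension $k$ and margin $\gamma>0$ is a function $f(x)=\langle w,x\rangle+\theta$ with $w\in V$, $\|w\|=1$ and $y_if(x_i)\ge\gamma$ for all $i$. We associate with it the numbers*

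$$\hat r=\max_i\mathrm{dist}(x_i,V),\qquad \hat\sigma^2=\lambda_k/m,\qquad \hat R=\max_i\|x_i\|,$$

$$D=k+\frac{\hat r^2}{\hat\sigma^2},\qquad U=\frac{\hat r^4}{m\hat\sigma^2\gamma^2},\qquad b=\frac{\hat r^2\hat R}{m\hat\sigma^2\gamma}.$$

The subspace is chosen without the labels, and thresholds on a line have VC dimension two. Nevertheless each training point tilts the line slightly towards itself, and this is enough to memorise the sample.

**Theorem 2.2** *Let $0<r\le\sigma/2$ and $0<p\le1$, and let $m,n$ be positive integers. There is a linearly separable distribution with inputs in $\mathbb R^{n+1}$, supported within distance $r$ of a line, for which the following hold with probability at least $1-2e^{-pm/12}$.*

1. *The sample has a unique principal axis $V$, with $\hat r\le7r/3$ and $\hat\sigma^2\ge\sigma^2/2$.*
2. *There is a principal hyperplane of dimension one and margin $r^2/(5\sqrt p\,m\sigma)$.*
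3. *Every classifier that depends only on the projection onto $V$ has error at least $\frac p2\left(1-\frac{3pm}{2n}\right)$.*

**Proof:** Let $s=\sigma/\sqrt p$ and let $e_0,\dots,e_n$ be the standard basis. Give mass $1-p$ to the origin and mass $p/2$ to $se_0$, both labelled $-1$. Give mass $p/(2n)$ to each of the points $se_0+re_a$, $1\le a\le n$, labelled $+1$. The sum of the last $n$ coordinates separates the classes.

Let $q$ be the number of nonzero sample points, and $n_a$ the number of copies of $se_0+re_a$. By the Chernoff bound, $pm/2\le q\le3pm/2$ with the stated probability. We have

$$qs^2\le\lambda_1\le q(s^2+r^2),$$

while the quadratic form of $A$ is at most $qr^2$ on unit vectors orthogonal to $e_0$. So $\lambda_1$ is simple and has an eigenvector $v=e_0+\sum_av_ae_a$. Row $a$ of the eigenvalue equation, together with $r\le s/2$, gives

$$v_a=\frac{n_asr}{\lambda_1-n_ar^2},\qquad \frac45\,\frac{n_ar}{qs}\le v_a\le\frac43\,\frac{n_ar}{qs}.$$

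Thus $\sum_av_a\le4r/(3s)$ and $\|v\|\le5/4$. Every nonzero sample point is within $7r/3$ of $sv$, which proves the first claim.

Negative examples have $\langle v,x\rangle\le s$, and positive examples in the sample have $\langle v,x\rangle\ge s+4r^2/(5qs)$. A threshold halfway between these values has margin at least $8r^2/(25qs)$, which proves the second claim.

If $n_a=0$ then $v_a=0$, so $se_0+re_a$ and $se_0$ have the same projection and opposite labels. There are at least $n-q$ such indices, which proves the third claim. ∎

Taking $p=1$ and $n$ large gives error almost $1/2$, however small $r/\sigma$ may be. Hence closeness to a subspace and consistency of the projected sample cannot by themselves certify anything. Taking $p=n/(3m)$, when $n\le3m$, gives error at least $n/(12m)$, as though no projection had been made.

The hyperplane in the theorem has $D\le4$ and $U\le1500pm$. When $n\ge3pm$ it therefore satisfies

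$$\mathrm{er}(f)\ge\frac p4\ge\frac{U}{6000\,m}.\tag{1}$$

When $p=1$ we have $\hat\sigma\ge\sigma$, and the hyperplane also has $b\le31$. Both observations will be matched in Section 4.

## 3 The Sample Complexity of Learning near a Subspace

A learner could avoid being misled by choosing the subspace on one half of its sample and the hyperplane on the other. It might then find no good hyperplane. We now suppose that the distribution itself satisfies the hypothesis of the conjecture, and allow any learner.

**Definition 3.1** *Let $0<r\le\sigma/2$ and $\gamma>0$. The family $\mathcal P(k,r,\sigma,\gamma)$ consists of the distributions, in any dimension, for which $\Sigma=E\,xx^T$ and the span $V$ of its $k$ leading eigenvectors satisfy the following.*

1. *The $k$th eigenvalue of $\Sigma$ is at least $\sigma^2$, and $\mathrm{dist}(x,V)\le r$ almost surely.*
2. *For some unit $w\in V$ and some $\theta$, $y(\langle w,x\rangle+\theta)\ge\gamma$ almost surely.*
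3. *The projection $x_V$ of $x$ onto $V$ has leverage $\langle x_V,\Sigma^{-1}x_V\rangle\le3k$ almost surely.*

*We write $m(\epsilon)$ for the least sample size at which some learner, knowing the four parameters, has error at most $\epsilon$ with probability at least $9/10$ for every member of the family.*

The inverse is taken on $V$. The mean leverage is always $k$, and the third condition prevents $V$ from being determined by points too rare to be sampled. The learner may be randomised and may output any classifier.

We use a form of Assouad's argument (see [17]).

**Lemma 3.2** *Let $P_\omega$, $\omega\in\{-1,1\}^d$, be finitely supported distributions. Suppose each gives mass $p/d$ to each of $d$ fixed points, the $a$th being labelled $\omega_a$. Suppose also that $\sum\sqrt{P_\omega P_{\omega'}}\ge1-1/(4m)$ whenever $\omega,\omega'$ differ in one coordinate. Then any learner using $m$ examples has, for some $\omega$, error greater than $p/64$ with probability greater than $1/10$.*

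**Proof:** For such a pair, $\sum\sqrt{P_\omega^mP_{\omega'}^m}\ge3/4$. The Cauchy–Schwarz inequality gives $\sum\min(P^m_\omega,P^m_{\omega'})\ge\frac12(3/4)^2>1/4$. So for uniformly random $\omega$, each of the $d$ points is misclassified with probability at least $1/8$. The fraction misclassified therefore exceeds $1/64$ with probability at least $7/64$. ∎

In the main construction, the common points tilt the subspace by an amount just too small to detect. The tilt decides the labels of the rare points.

**Proposition 3.3** *For $\epsilon\le1/128$,*

$$m(\epsilon)>\max\left\{\frac{k}{256\,\epsilon},\ \frac{r^2}{4608\,\sigma\gamma\sqrt\epsilon}\right\}.$$

**Proof:** Put $p=64\epsilon\le1/2$, and suppose a learner succeeds with $m$ examples.

The first term follows the usual pattern [5]. Spread mass $1-p$ uniformly on $\{-1,1\}^k$, labelled by the first coordinate. Spread mass $p$ uniformly on $0,e_2,\dots,e_k$, labelled by $\omega$. These distributions are linearly separable and have leverage at most $2k$. After scaling by a large factor they belong to the family, with $V=\mathbb R^k$. The sum in Lemma 3.2 is $1-p/k$, so $m>k/(4p)$.

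For the second term, put

$$d=\lceil8pm\rceil\le16pm,\qquad s=2\sigma,\qquad\rho=r/3.$$

Let $e_1,\dots,e_k,g_1,\dots,g_d$ be an orthonormal basis. To draw from $P_\omega$, choose $a$ uniformly in $\{1,\dots,d\}$. With probability $p$, output $(\rho g_a,\omega_a)$. Otherwise output

$$\Big(s\sum_{j=1}^k\eta_je_j+\rho\,\eta_1\zeta g_a,\ \ \eta_1\Big),$$

where the $\eta_j$ are independent uniform signs and $\zeta$ is a further independent sign with mean $\sqrt p\,\omega_a$. Changing one coordinate of $\omega$ gives

$$\sum\sqrt{P_\omega P_{\omega'}}=1-\frac pd-\frac{1-p}d\big(1-\sqrt{1-p}\big)\ge1-\frac{2p}d\ge1-\frac1{4m}.$$

By Lemma 3.2, some $P_\omega$ lies outside the family. We check that only the margin condition can fail.

Let $u=d^{-1/2}\sum_a\omega_ag_a$, $\alpha=(1-p)s^2\ge2\sigma^2$ and $h=\rho\sqrt p/(s\sqrt d)\le1/12$. The plane spanned by $e_1,u$ is invariant under $\Sigma$, which acts there as

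$$\begin{pmatrix}\alpha&\alpha h\\ \alpha h&\rho^2/d\end{pmatrix}.$$

The vectors $e_2,\dots,e_k$ have eigenvalue $\alpha$, and the remaining directions have eigenvalue $\rho^2/d\le\alpha/72$. So $V$ is spanned by $e_2,\dots,e_k$ and $w=e_1\cos\phi+u\sin\phi$, where

$$\tan2\phi=\frac{2h}{1-\rho^2/(d\alpha)},\qquad\text{and hence}\qquad \frac h2\le\sin\phi\le2h.$$

Every point is within $s\sin\phi+\rho\le r$ of $V$ and has leverage at most $\|x\|^2/\alpha\le3k$. Common points have $y\langle w,x\rangle\ge s\cos\phi-\rho\ge\sigma$. Rare points have

$$y\langle w,x\rangle=\frac{\rho\sin\phi}{\sqrt d}\ge\frac{\rho^2\sqrt p}{2sd}\ge\frac{r^2}{576\,\sigma m\sqrt p}.$$

The last expression is less than $\sigma$, so it is a margin for all the points. It must therefore be less than $\gamma$, which gives the result. ∎

For the upper bound we need a shattering estimate of the kind used in [13].

**Lemma 3.4** *Let $Q$ be an orthogonal projection whose kernel has dimension at most $2k$. Suppose $q$ points satisfy $\|Qx_i\|\le\rho$, and that for every labelling there are $u,\theta$ with $\|Qu\|\le L$ and $y_i(\langle u,x_i\rangle+\theta)\ge\gamma$ for all $i$. Then $q\le\max\{4k+2,\ 2\pi L^2\rho^2/\gamma^2\}$.*

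**Proof:** Let $\Pi$ project $\mathbb R^q$ orthogonally onto the vectors $z$ with $\sum_iz_i=0$ and $\sum_iz_i(I-Q)x_i=0$. Its rank is at least $q-2k-1$. Let $z$ be the image under $\Pi$ of a standard Gaussian vector. Labelling the points by the signs of $z$ gives $\gamma\|z\|_1\le L\|\sum_iz_iQx_i\|$. Now

$$E\|z\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\,(q-2k-1),\qquad E\Big\|\sum_iz_iQx_i\Big\|^2\le q\rho^2.$$

If $q\ge4k+2$, it follows that $\gamma\sqrt{2/\pi}\,q/2\le L\rho\sqrt q$. ∎

We also quote two known results. The first is the one-inclusion bound [8], in its form for partial classes [2]. If a class of partially defined classifiers shatters at most $q$ points, and one member is almost surely defined and correct, then some learner has expected error at most $q/(m+1)$.

The second follows from the matrix Bernstein inequality with intrinsic dimension [16, Chapter 7]. Suppose $\|z\|^2\le K$ almost surely and $1/2\le\|E\,zz^T\|\le1$. Then the average of $m$ independent copies of $zz^T$ is within $1/2$ of its mean, except with probability $CKe^{-m/(CK)}$.

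**Theorem 3.5** *For the family of Definition 3.1 and $\epsilon\le1/128$,*

$$c\left(\frac k\epsilon+\frac{r^2}{\sigma\gamma\sqrt\epsilon}\right)\le m(\epsilon)\le C\left(\frac k\epsilon+\frac{r^2}{\sigma\gamma\sqrt\epsilon}+k\ln k\right).$$

**Proof:** Only the upper bound remains. The learner takes two samples of size $m\ge Ck\ln2k$. Let $\hat\Sigma$ be the second moment matrix of the first, and let $Q$ project onto the orthogonal complement of its $2k$ leading eigenvectors (so $Q=0$ if $n\le2k$). Put $\tau=r^2/k\le\sigma^2/4$. The eigenvalues of $\hat\Sigma$ after the $k$th sum to at most $r^2$, so $\|\hat\Sigma Q\|\le\tau$.

Let $H=\Sigma+\tau I$. Splitting $x$ along $V$ and $V^\perp$ shows that $\|H^{-1/2}x\|^2\le4k$. By the matrix inequality, with probability at least $29/30$ we have $H\preceq2(\hat\Sigma+\tau I)$. On this event $\|QH^{1/2}\|^2\le4\tau$, and in particular $\|Qx\|\le4r$ for almost every $x$.

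We next show that $Qw$ is small, by a perturbation expansion (compare [18]). For $v\in V$,

$$Qv=Q(\Sigma-\hat\Sigma)\Sigma^{-1}v+(\hat\Sigma Q)\,Q\Sigma^{-1}v.$$

Iterating this identity gives, on the same event,

$$\|Qw\|\le2\sqrt\tau\sum_{\nu\ge0}\tau^\nu\big\|H^{-1/2}(\Sigma-\hat\Sigma)\Sigma^{-\nu-1}w\big\|.\tag{2}$$

The vector in the $\nu$th term is a centred average of independent vectors. Its expected squared norm is at most

$$\frac{4k}m\,E\langle x,\Sigma^{-\nu-1}w\rangle^2\le\frac{4k}{m}\,\sigma^{-4\nu-2}.$$

So the right side of (2) has expectation at most $6r/(\sigma\sqrt m)$. Except with probability $1/30$, it is at most $L=180r/(\sigma\sqrt m)$.

Consider the signs of the functions $f(x)=\langle u,x\rangle+\theta$ with $\|Qu\|\le L$, left undefined where $|f(x)|<\gamma$ or $\|Qx\|>4r$. On the two events above, this class contains a classifier that is almost surely correct. Apply the one-inclusion learner to the second sample. By Lemma 3.4 and Markov's inequality, except with a further probability $1/30$ its error is at most

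$$\frac Cm\left(k+\frac{r^4}{m\sigma^2\gamma^2}\right).\tag{3}$$

This is at most $\epsilon$ for a sample of the stated size. ∎

The two sides agree up to a constant whenever $\epsilon\le1/\ln2k$. For every $r>0$ they tend to infinity as $\gamma\to0$, so the conjecture without a margin fails for all learners. The bracket in (3) acts as a dimension that shrinks as the sample grows, because the examples locate the subspace as well as the hyperplane.

## 4 A Bound Computed from the Sample

Theorem 3.5 relies on a promise about the distribution. We now prove that the measured counterpart $U/m$ of the last term in (3) is valid with no promise, and with the same examples used to find both the subspace and the hyperplane. We do not pass through Theorem 5.5 of [15], which would cost a logarithmic factor.

### 4.1 Four Lemmas

The first lemma reduces the problem to counting. Hanneke and Kontorovich [7] use a reduction of this kind for support vector machines.

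**Lemma 4.1** *Associate a set of functions with each sample of size $m$, independently of its order. Suppose that among any $m+t$ examples there are at most $M$ sets $T$ of $t$ indices such that a function associated with the other $m$ examples errs on all of $T$. Then with probability at least $1-e^{-t}$, every function associated with a random sample has error at most $eM^{1/t}t/m$.*

**Proof:** Let $Z$ be the supremum of these errors. Then $EZ^t$ is at most the probability that some associated function errs on all of $t$ further examples. By exchangeability this is at most $M/\binom{m+t}t\le M(t/m)^t$. Apply Markov's inequality to $Z^t$. ∎

The second collects two standard covering estimates. The *cost* of a cover, or of any choice from a finite set, is the natural logarithm of its cardinality.

**Lemma 4.2** *(a) Let $u_i$ and $v_j$ be two families of at most $q$ vectors each, all of norm at most one. The set of vectors $(\langle u_i,\sum_jc_jv_j\rangle)_i$ with $\|c\|_1\le h\varepsilon$ has an $\varepsilon$-cover in the maximum norm of cost at most $Ch\ln(2+q/h)$.*

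*(b) The image of the Euclidean unit ball under a matrix $F$ has a Euclidean $\varepsilon$-cover of cost at most $C\,\mathrm{tr}(F^TF)/\varepsilon^2$.*

**Proof:** An operator of norm at most one from $\ell_1^q$ to a Hilbert space, or from a Hilbert space to $\ell_\infty^q$, has $d$th entropy number at most $C\sqrt{\ln(2+q/d)/d}$ [4]. A composition of the two therefore has $(2d-1)$th entropy number at most $C\ln(2+q/d)/d$. For $h\ge1$, take $d=\lceil Ch\ln(2+q/h)\rceil$. For $h<1$ the zero vector is a cover. Part (b) is Sudakov's inequality [10]. ∎

The third lemma is what removes the logarithm. It counts sets of points which, when deleted together, shift a function far enough to change sign on exactly those points.

**Lemma 4.3** *For $i$ in a finite set, let $\theta_i$ be real numbers and $u_i,\xi_i$ vectors with $\|u_i\|\le1$. Suppose that $\sum_i\|\xi_i\|^2\le C_0t$ after at most $t$ terms have been omitted. Then the number of sets $T$ with $|T|\le t$ and*

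$$\Big\langle u_i,\sum_{j\in T}\xi_j\Big\rangle\ \begin{cases}\ge\theta_i+1/2&\text{if }i\in T,\\ \le\theta_i&\text{if }i\notin T\end{cases}$$

*is at most $e^{C_1t}$, where $C_1$ depends only on $C_0$.*

**Proof:** Order the indices by decreasing $\|\xi_i\|$. For $l\ge0$, let $L_l$ consist of the first $2\cdot4^lt$ indices, or all of them if there are fewer. Outside $L_l$ we have $\|\xi_i\|^2\le C_04^{-l}$. For $l\ge1$ put

$$s_l=\sum_{j\in T\cap(L_l\setminus L_{l-1})}\xi_j.$$

This is a combination of fixed unit vectors with coefficients summing to at most $2\sqrt{C_0}\,2^{-l}t$.

Record $T\cap L_0$, at cost at most $2t$. For each $l\ge1$, record the values $\langle u_i,s_l\rangle$ *for $i\in L_l$ only*, to accuracy $2^{-l/2}/12$. By Lemma 4.2(a), this costs at most $l2^{-l/2}t$ times a constant depending on $C_0$. These costs sum to a constant multiple of $t$.

The record determines $T$. Suppose $T\cap L_{l-1}$ has been recovered, and let $i\in L_l$. The contribution of $T\cap L_{l-1}$ to $\langle u_i,\sum_{j\in T}\xi_j\rangle$ is known exactly. The contributions of $s_l,s_{l+1},\dots$ were all recorded at $i$, with total error less than $1/4$. This decides whether $i\in T$, and induction completes the proof. ∎

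The last lemma encloses the sample in an ellipsoid described by a few of its points. It is a regularised form of the determinant argument for volumetric spanners [3].

**Lemma 4.4** *Suppose $x_1,\dots,x_m$ are within $r>0$ of a $k$-dimensional subspace. There is a set $J$ of at most $4k$ indices such that $E_J=r^2I+\sum_{j\in J}x_jx_j^T$ satisfies $x_i^TE_J^{-1}x_i\le3$ for all $i$.*

**Proof:** The inequality always holds for $i\in J$, so we may assume $m>4k$. Choose $J$ of size $4k$ to maximise $\det E_J$. For $i\notin J$, let $J'=J\cup\{i\}$, $q=4k+1$ and $\ell_j=x_j^TE_{J'}^{-1}x_j$. Deleting $j$ from $J'$ multiplies the determinant by $1-\ell_j$, so $\ell_i$ is the least of these $q$ numbers.

Their sum is $\sum_a\mu_a/(\mu_a+r^2)$, where the $\mu_a$ are the eigenvalues of the Gram matrix of $J'$. The largest $k$ eigenvalues contribute at most $k$. The others sum to at most $qr^2$, so by concavity they contribute at most $q/2$. Hence $\ell_i\le3/4$, and $x_i^TE_J^{-1}x_i=\ell_i/(1-\ell_i)\le3$. ∎

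### 4.2 Counting Error Sets

**Proposition 4.5** *Let $m\ge3$ and $1\le t\le m$, and fix $N=m+t$ examples. Call a set $T$ of $t$ indices an* error set *if the other $m$ examples have a principal hyperplane with $D\ln^2m\le t$ that errs on all of $T$.*

*(a) At most $e^{Ct}$ error sets arise from hyperplanes with $U\le t$.*

*(b) For $1\le h\le\lceil\ln m\rceil$, at most $e^{Cht}$ error sets arise from hyperplanes with $b\le h/\ln m$.*

**Proof:** We describe $T$ by a sequence of records, bounding the cost of each given the earlier ones. The notation of Definition 2.1 refers to the examples outside $T$. Rescale $f$ so that $\|w\|=1/\gamma$. Then $y_if(x_i)\ge1$ off $T$, and $y_if(x_i)\le0$ on $T$. Write $d=t/\ln^2m\ge D$, and record $k$.

If $\hat r=0$, then $V$ is spanned by $k$ of the points. The set $T$ consists of the points outside $V$ and those in $V$ on which an affine function errs. There are $N^{O(k)}=e^{O(t)}$ such sets. We assume from now on that $\hat r>0$.

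*Step 1: the scales.* Let $\Delta_j$ be the largest Gram determinant of $j$ points outside $T$. The $j$th elementary symmetric function of the eigenvalues is the sum of all such determinants. So $\lambda_1\cdots\lambda_j$ is within a factor $m^j$ of $\Delta_j$, and a nonzero $\lambda_j$ is within a factor $m^{2j}$ of $\Delta_j/\Delta_{j-1}$. This ratio takes at most $N^{2j}$ values. Also

$$\hat r^2\le\lambda_{k+1}\le m\hat r^2.\tag{4}$$

At cost $O(k\ln m)$ we can therefore record powers of two, $\lambda$ and $r^2$, with

$$\lambda\le\lambda_k<2\lambda,\qquad\hat r^2\le r^2<2\hat r^2.$$

*Step 2: a reference subspace.* Record the set $J$ given by Lemma 4.4 for the points outside $T$, at cost $O(k\ln m)$. In case (b), also record $\hat R$, at cost $\ln N$.

Discard all indices with $x_i^TE_J^{-1}x_i>3$, and in case (b) those with $\|x_i\|>\hat R$. These are known to belong to $T$. From now on indices range over those that remain, and $T$ denotes its remaining part. Put $B=\sum_ix_ix_i^T$, which is now known, so that

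$$A=B-\sum_{j\in T}x_jx_j^T.$$

Every remaining point is within $\rho=\sqrt3\,r$ of the span of the points in $J$. The compression of $B$ to the orthogonal complement of this span has trace at most $N\rho^2=O(d\lambda)$. Let $W$ be the span enlarged by the eigenvectors of that compression with eigenvalue above $\lambda/2$. Then $\dim W=O(d)$. Let $\Pi$ project onto $W$, and put

$$Q=I-\Pi,\qquad M=QBQ/\lambda,\qquad z_i=Qx_i/\rho.$$

These are all determined by the records, and $\|M\|\le1/2$ and $\|z_i\|\le1$.

*Step 3: an expansion.* For $\nu\ge0$ define

$$w_\nu=\lambda^\nu A^{-\nu-1}w\in V,\qquad\beta^\nu_j=\rho^2\langle x_j,w_\nu\rangle.$$

Since $A\succeq\lambda I$ on $V$, we have $\|w_\nu\|\le\|w\|/\lambda$ and $w_\nu^TAw_\nu\le\|w\|^2/\lambda$. In case (a), $\rho^4\|w\|^2/\lambda\le72U\le72t$, and so

$$\sum_{j\notin T}(\beta_j^\nu)^2\le72t,\qquad\rho^4\|w_\nu\|^2\le72t/\lambda.\tag{5}$$

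Moreover $r^2\le2\lambda_k$ by (4), so every remaining index satisfies

$$\langle x_j,w_\nu\rangle^2\le3w_\nu^TE_Jw_\nu\le9w_\nu^TAw_\nu.$$

Thus $|\beta_j^\nu|=O(\sqrt t)$ in case (a). In case (b) we have directly $|\beta_j^\nu|\le12b\le24$.

Now $w=Aw_0$ and $\lambda w_\nu=Aw_{\nu+1}$. Hence

$$QAw_\nu=QB\Pi w_\nu-\sum_{j\in T}\langle x_j,w_\nu\rangle Qx_j+M\,QAw_{\nu+1}.$$

Applying this identity $\nu_0=\lceil C\ln m\rceil$ times gives

$$f(x_i)=g(x_i)-\sum_{\nu<\nu_0}\sum_{j\in T}\beta_j^\nu\langle z_i,M^\nu z_j\rangle+\varepsilon_i.\tag{6}$$

Here $|\varepsilon_i|\le2^{-\nu_0}\sum_{j\notin T}|\beta_j^{\nu_0}|\le1/20$. The function $g$ is affine, and its weight vector lies in the known space $W+\sum_{\nu<\nu_0}M^\nu QBW$, which has dimension $O(d\ln m)$.

*Step 4: the affine part.* The bounds on $\beta_j^\nu$ give $1+|f(x_i)-g(x_i)|\le\Lambda$, where $\Lambda=Cm^2$. Truncate $g(x_i)$ to $[-\Lambda,\Lambda]$ in (6), and call the resulting value $f_i$. We still have $y_if_i\ge1$ off $T$ and $y_if_i\le0$ on $T$.

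Record the truncated values of $g$, rounded to multiples of $1/20$. They are determined by the position of $g$ in an arrangement of $O(N\Lambda)$ hyperplanes in dimension $O(d\ln m)$. The cost is $O(d\ln^2m)=O(t)$.

*Step 5: case (b).* The double sum in (6) is the inner product of $z_i$ with a combination of the known vectors $2^\nu M^\nu z_j$. There are at most $N\nu_0$ of these, each of norm at most one. The coefficients have absolute sum at most $24bt\le24ht/\ln m$. By Lemma 4.2(a), the double sum can be recorded for all $i$ to accuracy $1/20$ at cost $O(ht)$. Every $f_i$ is then known to within $3/20$, which determines $T$.

*Step 6: case (a).* For each $\nu<\nu_0$ we record a vector $\hat\beta^\nu$ with

$$\|\beta^\nu-\hat\beta^\nu\|\le2^{\nu/2}\sqrt t/\ln m.\tag{7}$$

To do so, split $\beta_j^\nu$ into $\rho^2\langle Qx_j,w_\nu\rangle$ and $\rho^2\langle\Pi x_j,w_\nu\rangle$, and approximate each part to half this accuracy. By (5), the first part lies in the image of the unit ball under a known matrix $F$ with

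$$\mathrm{tr}(F^TF)\le72tN\rho^2/\lambda=O(td).$$

By Lemma 4.2(b) it costs $O(2^{-\nu}d\ln^2m)$. The second part has norm $O(m)$ and lies in a known space of dimension $O(d)$, so it costs $O(d\ln m)$. The total over all $\nu$ is $O(t)$.

Replace $\beta^\nu$ by $\hat\beta^\nu$ in (6). The change is again the inner product of $z_i$ with a combination of the vectors $2^\nu M^\nu z_j$. By (7) and $|T|\le t$, its coefficients have absolute sum at most $\sum_\nu2^{-\nu/2}t/\ln m$. By Lemma 4.2(a), we can record the change for all $i$ to accuracy $1/20$ at cost $O(t)$.

The records now determine vectors $\xi_j=\sum_{\nu<\nu_0}\hat\beta_j^\nu M^\nu z_j$ and numbers $a_i$ such that

$$\Big|\,y_if_i-a_i+\Big\langle y_iz_i,\sum_{j\in T}\xi_j\Big\rangle\Big|\le\frac14.$$

By (5), (7) and the triangle inequality, $\sum_{j\notin T}\|\xi_j\|^2=O(t)$. So Lemma 4.3 applies, with $u_i=y_iz_i$ and $\theta_i=a_i-3/4$. Each of the $e^{O(t)}$ sequences of records is shared by at most $e^{O(t)}$ error sets. ∎

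**Theorem 4.6** *Let $P$ be any distribution, $m\ge3$ and $0<\delta<1$. With probability at least $1-\delta$, every principal hyperplane $f$ of the sample, of any dimension and margin, satisfies both*

$$\mathrm{er}(f)\le\frac Cm\left(\frac{\hat r^4}{m\hat\sigma^2\gamma^2}+D\ln^2m+\ln\frac1\delta\right)\tag{8}$$

*and*

$$\mathrm{er}(f)\le\frac{C\,m^{Cb}}m\left(D\ln^2m+\ln\frac1\delta\right).\tag{9}$$

**Proof:** Let $t_0=\ln(m^2/\delta)$. Apply Lemma 4.1 to each family in Proposition 4.5, for all integers $t_0\le t\le m$ and $1\le h\le\lceil\ln m\rceil$. There are at most $m^2$ applications, so all succeed with probability at least $1-\delta$.

For (8), use part (a) with $t=\lceil U+D\ln^2m+t_0\rceil$. For (9), use part (b) with $t=\lceil D\ln^2m+t_0\rceil$ and $h=\max\{1,\lceil b\ln m\rceil\}$. If $t>m$, or if $b>1$ in the second case, the claimed bound exceeds one for a suitable $C$. ∎

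By (1), the first term of (8) cannot be reduced by more than a constant factor, even for $k=1$. When $\hat r=0$, the bound has the same order as the one obtained in [15] for an exact subspace.

To compare with the usual margin dimension, write

$$U=\frac{\hat r^2}{\gamma^2}\cdot\frac{\hat r^2}{m\hat\sigma^2}.$$

The second factor is the gain from compatibility. It never exceeds one, by (4), and it is at most $1/m$ when $\hat r\le\hat\sigma$.

Inequality (9) shows that the transition can be abrupt. Suppose $D$ is bounded and $\delta$ is fixed. A margin that is a sufficiently large constant multiple of $\hat r^2\hat R/(m\hat\sigma^2)$ then guarantees error $O(m^{-0.99})$. By Theorem 2.2, a margin of $1/31$ times the same quantity permits error almost $1/2$.

## 5 Hyperplanes through the Origin

The construction of Section 2 uses a nonzero threshold. In dimension one this cannot be avoided. A training point can inflate its own score, but it can very rarely correct the sign of that score.

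**Theorem 5.1** *Let $G$ be the event that $\lambda_1$ is simple and has a unit eigenvector $v$ with $y_i\langle v,x_i\rangle>0$ for all $i\le m$. For every distribution, in any dimension,*

$$E\big[\mathbf 1_G\,\mathrm{er}(\langle v,\cdot\rangle)\big]\le\frac2{m+1}.$$

*In particular, the probability that $G$ occurs and the error exceeds $2/(\delta(m+1))$ is at most $\delta$.*

**Proof:** Fix $m+1$ examples. Call $i$ *bad* if the other $m$ examples satisfy $G$, with eigenvalue $\mu_i$ and eigenvector $v^i$, and $y_i\langle v^i,x_i\rangle\le0$. By exchangeability it suffices to show that at most two indices are bad.

Let $K$ be the Gram matrix of the vectors $y_jx_j$. For bad $i$, put $u^i_i=0$, and $u_j^i=y_j\langle v^i,x_j\rangle>0$ for $j\ne i$. The eigenvalue equation for $v^i$ gives

$$Ku^i=\mu_iu^i-c_ie_i\quad\text{with }c_i\ge0.\tag{10}$$

Furthermore, $\mu_i$ is the simple largest eigenvalue of $K$ with row and column $i$ deleted. So any $z$ with $z_i=0$ and $z^TKz\ge\mu_i\|z\|^2$ is a multiple of $u^i$.

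Suppose $i,j,l$ are distinct bad indices with $\mu_i\le\mu_j\le\mu_l$. Put $\alpha=u^j/u^j_i$, $\beta=u^l/u^l_i$ and $z=\alpha-\beta$, so that $z_i=0$. By (10),

$$\alpha^TK\alpha=\mu_j\|\alpha\|^2,\qquad\beta^TK\beta=\mu_l\|\beta\|^2,\qquad\beta^TK\alpha\le\mu_j\langle\alpha,\beta\rangle.$$

Hence $z^TKz\ge\mu_j\|z\|^2\ge\mu_i\|z\|^2$, and $z$ is a multiple of $u^i$. But $z_j=-\beta_j<0$ and $z_l=\alpha_l>0$, whereas $u^i_j$ and $u^i_l$ are both positive. This is a contradiction. ∎

The exception does not extend to two components.

**Example 5.2** *Let $a_1=(1,0)$ and $a_2=(1,1)$, and let $e_1,\dots,e_n$ be orthonormal and perpendicular to their plane. Give mass $1/3$ to each of $a_1,a_2$, labelled $-1$. Spread the remaining mass uniformly over the points $a_1+re_j$, labelled $+1$. For sufficiently small $r>0$, every sample of size $m$ containing both $a_1$ and $a_2$ has a principal hyperplane with $k=2$ and $\theta=0$. Every such hyperplane has error at least $(1-m/n)/3$.*

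To verify this, let $A_0$ be the value of $A$ at $r=0$, and let $q$ count the sample points other than $a_2$. On the plane, $\langle a_1,A_0^{-1}(a_1-a_2)\rangle=1/q$. As $r\to0$, the subspace $V$ tends to this plane. Let $w\in V$ be the vector that projects to $a_1-a_2$. If $a_1+re_j$ occurs $n_j\ge1$ times, then

$$\langle w,e_j\rangle=rn_j\langle a_1+re_j,A^{-1}w\rangle=rn_j\big(1/q+o(1)\big)>0.$$

Thus $w$ is positive on the positive sample points, zero on $a_1$ and negative on $a_2$. A small perturbation within $V$ separates the sample strictly. There are finitely many possible samples, so one value of $r$ serves for all of them. Unseen positive points have the same projection as $a_1$, which gives the error bound.

## 6 Conclusions

For the principal subspace, the conjecture of [15] is false without a margin and true with a very small one. The quantity that plays the part of a VC dimension is $k+r^4/(m\sigma^2\gamma^2)$. Under the assumptions of Definition 3.1 it determines the sample complexity, up to constants and an additive $k\ln k$. Its second term, measured on the sample, is also the optimal margin term in a bound valid for all distributions.

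Several questions remain. We have not shown that the term $D\ln^2m$ in (8) is optimal, and we do not know whether its part $\hat r^2/\hat\sigma^2$ is needed when the sample is thicker than it is wide. Our upper bounds use the largest distance to the subspace and allow no training errors, and it would be useful to relax both restrictions. Finally, we do not know whether the factor $1/\delta$ in Theorem 5.1 can be replaced by $\ln(1/\delta)$.
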